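# The Exact Price of Message Passing for Provably Robust Node Classification

Claude

*Autonomous unpublished manuscript*

***Abstract*—An adversary who edits a fraction $\Delta$ of the edges at every node disturbs all aggregations of a graph neural network at once. How large a budget can message passing survive? How far is this from the best possible classifier? We compare the two on all contextual stochastic block models of superlogarithmic degree. Let $\Delta_{\rm MP}$ be the largest budget under which a fixed-depth message passing network classifies almost all nodes correctly, and let $\Delta_{\rm opt}$ be the same quantity for unrestricted classifiers. Given any positive fraction of labeled nodes, we construct a low-pass network which shows that $\Delta_{\rm MP}\ge\sqrt{1+\Delta_{\rm opt}}-1$, and that $\Delta_{\rm MP}\ge\Delta_{\rm opt}/2$ when the classes have equal expected degrees. Attacks that defeat all architectures simultaneously show that both bounds are optimal. The worst-case price of message passing is therefore exactly $1+\sqrt2$, and exactly $2$ for equal degrees. Without labeled nodes or confident features, the price is unbounded.**

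***Keywords*—Graph Neural Networks, Node Classification, Robustness, Breakdown Point**

## I. INTRODUCTION

Graph neural networks predict the class of a node by aggregating messages from its neighbors. This exposes them to edge insertions and deletions [2], and many proposed defenses fail once the attack is adapted to them [3].

Wang et al. [1] asked for a network that is provably robust without losing accuracy. Their adversary edits a fraction $\Delta$ of the edges of every node. Their low-pass message passing weakens messages between representations more than $R$ apart, and they bound the change of the output by $O(R\Delta)$ at fixed depth and weights. This guarantees stability, but not correctness: the bound is best as $R\to0$, when the network ignores the graph. It leaves open which budgets message passing can survive, and whether a different kind of classifier could do much better.

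In this paper, we determine the worst-case gap between message passing and all other classifiers on contextual stochastic block models. We allow any number of classes, any class sizes and any connection pattern, homophilous or not.

The main challenge is that a wrong message is twice as harmful as a missing one, and the adversary chooses which nodes are wrong. We combine two ideas. First, a low-pass gate silences a node gradually as its neighborhood departs from every class profile. Second, we repair the faulty messages with a signal sent by the labeled nodes. This signal can be badly wrong at a given node. However, every edit to it is also charged to a labeled node, so its total error is bounded. The repair needs a weight proportional to the current error, and the error contracts at every layer.

We make three contributions:

- **Provable Accuracy:** One fixed network classifies almost all nodes correctly under every attack of budget $\Delta<\sqrt{1+\Gamma}-1$, where $\Gamma$ is an explicit separation of the classes. For equal degrees, $\Delta<\Gamma/2$ suffices (Theorem 1). No classifier tolerates $\Delta>\Gamma$ (Theorem 2).
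- **Optimality:** For every $\Gamma\in(0,1)$, there are models in which no message passing network improves on these bounds, although another classifier tolerates almost $\Gamma$ (Theorem 3).
- **Necessity of Seeds:** With only weak features, message passing can be perfect on the clean graph and yet tolerate an arbitrarily small fraction of the optimal budget (Theorem 4).

## II. RELATED WORK

The closest work is [1], whose threat model and low-pass principle we adopt. Other defenses use aggregators with an optimal breakdown point [4], or certify that a prediction cannot change under evasion [5] or poisoning [6]. These guarantees concern the stability of a given classifier. Message passing is known to be optimal among local classifiers on clean sparse block models [7].

Robust community detection provides accuracy guarantees, mostly through convex programs. Chen et al. [8] recover clique-like clusters under a bounded number of errors per node. Makarychev et al. [9] treat a global edge budget, and Liu and Moitra [10] treat corrupted nodes. Hopkins et al. [11] obtain nearly optimal accuracy for two communities of constant degree when a sufficiently small fraction of the edges is corrupted. They initialize belief propagation with a semidefinite program.

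Two of our tools have clear ancestors. Charging an erasure half as much as an error is Forney's generalized minimum distance decoding [12], which Skachek and Roth applied iteratively to expander codes [13]. Our attacks exploit the fact that message passing cannot separate nodes with the same neighborhood statistics [14], [15], [16].

To our knowledge, the seed repair, the guarantee for arbitrary block matrices and the sharp comparison with unrestricted classifiers are new.

## III. PROBLEM DEFINITION

### A. Preliminaries

We write $\|\cdot\|$ for the $\ell_1$ norm of a vector, $\mathbf U_i$ for row $i$ of a matrix, and $\operatorname{avg}_i$ for the average over the $n$ nodes.

A *model* (cf. [17]) consists of class proportions $\pi_1,\dots,\pi_K>0$, feature distributions $P_1,\dots,P_K$, and a symmetric nonnegative $K\times K$ matrix $\mathbf B$. Each node independently draws a class $y_i\sim\pi$ and a feature $x_i\sim P_{y_i}$. Each pair $i\ne j$ is then joined independently with probability $dB_{y_iy_j}/n$, giving the adjacency matrix $\mathbf A$. The model is fixed, while $d/\log n\to\infty$ and $d/n\to0$.

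The *profile* of class $a$ is $\mathbf p_a=(\pi_bB_{ab})_{b\le K}$. Its normalized degree is $D_a=\|\mathbf p_a\|$, which we assume positive. The model is *regular* if all $D_a$ are equal. Its *separation* is

$$\Gamma=\min_{a\ne b}\frac{\|\mathbf p_a-\mathbf p_b\|}{D_a+D_b}\in[0,1].$$

Revealed labels count as features. A model is *seeded* if, for every class $b$ and every $\epsilon>0$, some feature set $X_b$ of positive probability satisfies $\Pr(y=b\mid x\in X_b)\ge1-\epsilon$. This holds if each label is revealed with any probability $\eta>0$. It also holds for Gaussian features with a common nonsingular covariance and affinely independent means. A model is *overlapping* if no two of the $P_a$ are mutually singular.

### B. Message Passing Networks

A *network* starts from $\mathbf h_i^{(0)}=\phi_0(x_i,\xi_i)$, where $\phi_0$ is bounded and measurable and the $\xi_i$ are private i.i.d. random inputs. It applies a fixed number of layers

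$$\mathbf h_i^{(l+1)}=\phi_{l+1}\Big(\mathbf h_i^{(l)},\ \frac1d\sum_{j\sim i}\psi_l(\mathbf h_i^{(l)},\mathbf h_j^{(l)}),\ \operatorname{avg}_j\mathbf h_j^{(l)}\Big).\tag{1}$$

The functions $\phi_{l+1},\psi_l$ are continuous and do not depend on $n$. The final state is a probability vector, from which the prediction is drawn. When degrees are of order $d$, this covers graph convolution, softmax attention, mean readouts and the layers of [1], up to the $O(1/d)$ effect of self-loops.

### C. Adversarial Attack and Our Target

The adversary sees all classes, features and edges. It outputs a simple undirected graph $\check{\mathbf A}$ with

$$\sum_j|\check A_{ij}-A_{ij}|\le\Delta\sum_jA_{ij}\quad\text{for every }i.$$

A classifier sees $\check{\mathbf A}$ and the features, and knows the model, $d$ and $\Delta$. It *tolerates* $\Delta$ if its expected fraction of errors against the worst adversary tends to zero.

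Let $\Delta_{\rm opt}$ be the supremum of the budgets tolerated by some classifier, with no limit on computation. Let $\Delta_{\rm MP}$ be the supremum over networks of the form (1). Our target is to compare these two numbers on overlapping models.

## IV. SEEDED LOW-PASS MESSAGE PASSING

In this section the model is seeded. We define the layers, prove their robustness, and then discuss their cost.

### A. Low-Pass Gate and Seed Repair

Rescale $\mathbf B$ and $d$ so that all $B_{ab}\le1$. Put $D_{\min}=\min_aD_a$ and $\hat{\mathbf A}=\check{\mathbf A}/d$. Fix $R>\Delta$ such that

$$\sigma:=\Gamma-(1+\chi)R>0,\qquad \chi=\begin{cases}1&\text{for a regular model,}\\1+R&\text{otherwise.}\end{cases}\tag{2}$$

Such an $R$ exists if $\Delta<\sqrt{1+\Gamma}-1$, or if the model is regular and $\Delta<\Gamma/2$.

**Seed signal.** Choose the sets $X_b$ with $\epsilon=(R-\Delta)D_{\min}/3$. Let $S_{jb}=\mathbb 1[x_j\in X_b]/\Pr(x\in X_b)$ and $\mathbf Q=\hat{\mathbf A}\mathbf S$.

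**Low-pass gate.** Let $\delta_i=\sum_j\hat A_{ij}$. Let $m_{ia}\in[0,1]$ be a continuous function of $\delta_i$ that equals $1$ when $|\delta_i-D_a|\le(\Delta+R)D_a/2$ and equals $0$ when $|\delta_i-D_a|\ge RD_a$. Node $i$ maps $\mathbf r\in\mathbb R^K$ to the vector $\Phi_i(\mathbf r)$ with coordinates

$$\Phi_{ia}(\mathbf r)=m_{ia}\cdot\operatorname{clip}_{[0,1]}\!\left(\frac{\Gamma-\|\mathbf r-\mathbf p_a\|/D_a}{\Gamma-R}\right).$$

The second factor is $1$ within relative distance $R$ of the profile and falls to $0$ at distance $\Gamma$. We write $\Phi$ for the rowwise map, and $\mathbf U^+=\Phi(\hat{\mathbf A}\mathbf U)$.

**Layers.** Given $K\times K$ weight matrices $\boldsymbol\Lambda_0,\dots,\boldsymbol\Lambda_{L-1}$, set

$$\mathbf U^{(0)}=\mathbf 0,\qquad \mathbf U^{(l+1)}=\Phi\big(\hat{\mathbf A}\mathbf U^{(l)}+\mathbf Q\boldsymbol\Lambda_l\big).\tag{3}$$

**Score.** The right weights depend on the attack. We recognize them through the observable quantity

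$$s(\mathbf U)=\|\operatorname{avg}_i\mathbf U_i-\pi\|+\sum_b\Big(\operatorname{avg}_i|Q_{ib}-(\mathbf U\mathbf B)_{ib}|-RD_b\Big)_++\Big(1-\operatorname{avg}_i\|\mathbf U_i^+\|\Big).$$

### B. Provable Robustness

Let $\mathbf Y$ be the one-hot matrix of the true classes, and define the loss

$$\ell(\mathbf U)=\operatorname{avg}_iD_{y_i}\|\mathbf U_i-\mathbf Y_i\|.$$

Write $\hat{\mathbf A}=\mathbf Y\mathbf B\mathbf Y^\top/n+\mathbf E+\mathbf Z$, where $\mathbf E=(\check{\mathbf A}-\mathbf A)/d$ is the attack and $\mathbf Z$ is the noise of the clean graph. With probability $1-o(1)$, the following hold:

1. $\mathbf Y^\top\mathbf Y/n$ and $\mathbf Y^\top\mathbf S/n$ are within $o(1)$ of their means, by the law of large numbers.
2. Uniformly in $i$, the clean degree is $(D_{y_i}+o(1))d$ and $\|(\mathbf Z\mathbf Y)_i\|=o(1)$, by Chernoff's bound.
3. $\|\mathbf Z\|_{\rm op}=O(d^{-1/2})$. Here we use [18, Theorem 5.2]: for independent edges of probability at most $d/n$, with $d\ge\log n$, we have $\|\mathbf A-\mathbb E\mathbf A\|_{\rm op}=O(\sqrt d)$ with probability $1-o(1)$.

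We work on this event, with $n$ large. All estimates below are deterministic. They are uniform over attacks and over matrices $\mathbf U$ whose rows have norm at most $1$. Constants $C$ depend only on the model, $\Delta$ and $R$. For such $\mathbf U$,

$$\|(\mathbf E\mathbf U)_i\|\le\Delta D_{y_i}+o(1)\le RD_{y_i},\qquad \operatorname{avg}_i\|(\mathbf Z\mathbf U)_i\|\le\sqrt K\|\mathbf Z\|_{\rm op}=o(1).\tag{4}$$

Since $\mathbf B_a\mathbf Y^\top\mathbf Y/n=\mathbf p_a+o(1)$, we also have

$$\|(\hat{\mathbf A}\mathbf U)_i-\mathbf p_{y_i}\|\le\frac{\ell(\mathbf U)}{D_{\min}}+\Delta D_{y_i}+\|(\mathbf Z(\mathbf U-\mathbf Y))_i\|+o(1).\tag{5}$$

We begin with the effect of the gate.

**Lemma 1.** *At most one coordinate of $\Phi_i(\mathbf r)$ is nonzero. If $y_i=a$, then*

$$D_a\|\Phi_i(\mathbf r)-\mathbf Y_i\|\le\frac{\chi}{\Gamma-R}\big(\|\mathbf r-\mathbf p_a\|-RD_a\big)_+.$$

*Proof:* The open balls of radius $\Gamma D_b$ around the profiles $\mathbf p_b$ are disjoint, which gives the first claim.

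The budget implies $m_{ia}=1$. If also $m_{ib}>0$, then $|D_a-D_b|\le R(D_a+D_b)$. In both cases of Eq. (2), this gives

$$2D_a\le\chi(D_a+D_b).\tag{6}$$

Let $t=(\|\mathbf r-\mathbf p_a\|-RD_a)_+/(\Gamma-R)$. If no coordinate $b\ne a$ is positive, the left side of the claim equals $\min(D_a,t)\le\chi t$.

Otherwise $\Phi_{ib}(\mathbf r)=\kappa>0$ for some $b\ne a$, and the left side equals $D_a(1+\kappa)$. We have $\|\mathbf r-\mathbf p_b\|\le(\Gamma-\kappa(\Gamma-R))D_b$, so

$$\|\mathbf r-\mathbf p_a\|\ge\Gamma D_a+\kappa(\Gamma-R)D_b.$$

Hence $t\ge D_a+\kappa D_b$. Finally, $D_a(1+\kappa)\le\chi(D_a+\kappa D_b)$ holds at $\kappa=0$, holds at $\kappa=1$ by Eq. (6), and is linear in $\kappa$. ■

Next, we bound the damage to the seed signal.

**Lemma 2.** *For every class $b$, $\operatorname{avg}_i|Q_{ib}-B_{y_ib}|\le RD_b$.*

*Proof:* We have $Q_{ib}=\operatorname{avg}_jB_{y_iy_j}S_{jb}+(\mathbf E\mathbf S)_{ib}+(\mathbf Z\mathbf S)_{ib}$. The first term is within $\epsilon+o(1)$ of $B_{y_ib}$. The third has average absolute value $o(1)$. Since $\mathbf E$ is symmetric, we can charge the second to the senders:

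$$\operatorname{avg}_i|(\mathbf E\mathbf S)_{ib}|\le\operatorname{avg}_jS_{jb}\sum_i|E_{ji}|\le\Delta(D_b+\epsilon)+o(1).$$

The total is at most $\Delta D_b+2\epsilon+o(1)\le RD_b$. ■

Together, these lemmas make one layer contract the loss.

**Lemma 3.** *Suppose that $\boldsymbol\Lambda$ is entrywise within $\nu$ of $\mathbf Y^\top(\mathbf Y-\mathbf U)/n$. Then*

$$\ell\big(\Phi(\hat{\mathbf A}\mathbf U+\mathbf Q\boldsymbol\Lambda)\big)\le q\,\ell(\mathbf U)+C\nu+o(1),\qquad q=\frac{\chi R}{\Gamma-R}<1.$$

*Proof:* Let $y_i=a$ and $\mathbf r_i=(\hat{\mathbf A}\mathbf U+\mathbf Q\boldsymbol\Lambda)_i$. Then

$$\mathbf r_i-\mathbf p_a=\big[\mathbf B_a(\mathbf Y^\top\mathbf U/n+\boldsymbol\Lambda)-\mathbf p_a\big]+(\mathbf Q_i-\mathbf B_a)\boldsymbol\Lambda+(\mathbf E\mathbf U)_i+(\mathbf Z\mathbf U)_i.$$

The bracket has norm at most $K^2\nu+o(1)$. Row $b$ of $\boldsymbol\Lambda$ has norm at most $K\nu+\frac1n\sum_{j:y_j=b}\|\mathbf U_j-\mathbf Y_j\|$. By Lemma 2, the second term therefore has average norm at most $R\,\ell(\mathbf U)+K^2\nu$. With Eq. (4),

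$$\operatorname{avg}_i\big(\|\mathbf r_i-\mathbf p_{y_i}\|-RD_{y_i}\big)_+\le R\,\ell(\mathbf U)+2K^2\nu+o(1).$$

Now apply Lemma 1. Eq. (2) gives $q<1$. ■

The weights in Lemma 3 involve the unknown classes. We now show that the score can stand in for the loss.

**Lemma 4.** *Suppose that each row of $\mathbf U$ has the form $\kappa_j\mathbf e_{\tau_j}$, where $\kappa_j\in[0,1]$ and $\mathbf e_{\tau_j}$ is a standard basis vector. Then*

$$s(\mathbf U)\le C\ell(\mathbf U)+o(1),\qquad \ell(\mathbf U^+)\le Cs(\mathbf U)+o(1).$$

*Proof:* The first term of the score is at most $\ell(\mathbf U)/D_{\min}+o(1)$. The second is at most $K\ell(\mathbf U)/D_{\min}$ by Lemma 2. The third is at most $\ell(\mathbf U^+)/D_{\min}$, which is at most $C\ell(\mathbf U)+o(1)$ by Eqs. (4), (5) and Lemma 1. This proves the first inequality.

For the second, write $s=s(\mathbf U)$. Since $\ell\le2$, we may assume $6s\le\sigma D_{\min}$. Fix a class $a$. The first term of the score gives

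$$\operatorname{avg}_j(1-\kappa_j)\le s,\qquad \|\operatorname{avg}_jB_{a\tau_j}\mathbf U_j-\mathbf p_a\|\le s.$$

Comparing with $Q_{ja}$, Lemma 2 and the second term of the score give

$$\operatorname{avg}_j\kappa_j|B_{ay_j}-B_{a\tau_j}|\le\operatorname{avg}_j|B_{ay_j}-\kappa_jB_{a\tau_j}|+s\le2RD_a+2s.$$

Thus $\|\operatorname{avg}_jB_{ay_j}\mathbf U_j-\mathbf p_a\|\le2RD_a+3s$.

By Eq. (4), all but $o(n)$ nodes satisfy $\|(\mathbf Z\mathbf U)_i\|\le\sigma D_{\min}/2$. For such a node of class $a$,

$$\|(\hat{\mathbf A}\mathbf U)_i-\mathbf p_a\|\le(3R+\sigma)D_a.$$

Suppose that $U^+_{ib}>0$ for some $b\neq a$. By Eqs. (2) and (6), $\Gamma(D_a+D_b)\ge R(3D_a+D_b)+\sigma(D_a+D_b)$. Therefore

$$\|(\hat{\mathbf A}\mathbf U)_i-\mathbf p_b\|\ge(R+\sigma)D_b,$$

and so $1-\|\mathbf U_i^+\|\ge\sigma/(\Gamma-R)$. If there is no such $b$, then $\|\mathbf U_i^+-\mathbf Y_i\|=1-\|\mathbf U_i^+\|$. In both cases,

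$$\|\mathbf U_i^+-\mathbf Y_i\|\le\frac{2(\Gamma-R)}{\sigma}\big(1-\|\mathbf U_i^+\|\big).$$

Averaging, and using the third term of the score, finishes the proof. ■

Once the loss is small, no repair is needed.

**Lemma 5.** *If $\ell(\mathbf U)\le\epsilon_0:=(R-\Delta)D_{\min}^2/3$, then $\mathbf U_i^+\ne\mathbf Y_i$ for at most $Cn\,\ell(\mathbf U)/d$ nodes.*

*Proof:* By Eq. (5) and Lemma 1, every such node has $\|(\mathbf Z(\mathbf U-\mathbf Y))_i\|\ge(R-\Delta)D_{\min}/3$. On the other hand,

$$\sum_i\|(\mathbf Z(\mathbf U-\mathbf Y))_i\|^2\le K\|\mathbf Z\|_{\rm op}^2\|\mathbf U-\mathbf Y\|_F^2\le Cn\,\ell(\mathbf U)/d.\qquad■$$

We can now assemble the network.

**Theorem 1.** *Consider a seeded model. Let $\Delta<\sqrt{1+\Gamma}-1$, or let the model be regular and $\Delta<\Gamma/2$. There is a network of the form (1) with the following property. With probability $1-o(1)$, simultaneously for all attacks of budget $\Delta$, it outputs $\mathbf Y_i$ at all but $O(n/d)$ nodes. After $O(\log n/\log d)$ further layers, it outputs $\mathbf Y_i$ at every node.*

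*Proof:* Let $\zeta=\epsilon_0/(2C)$, with $C$ from Lemma 4. Take a finite entrywise $\nu$-net of $[-1,1]^{K\times K}$. Run Eq. (3) in parallel for every sequence of $L$ weights from the net, and call the outputs $\mathbf U^{[k]}$.

The matrix $\mathbf Y^\top(\mathbf Y-\mathbf U)/n$ always has entries in $[-1,1]$, and $\ell(\mathbf 0)\le1$. By Lemma 3, some channel has loss at most $q^L+O(\nu)+o(1)$. By Lemma 4, we can fix $L$ and $\nu$ so that this channel has score at most $\zeta/2$. Set

$$w_k=\big(\zeta-s(\mathbf U^{[k]})\big)_+,\qquad \mathbf V=\frac{\sum_kw_k(\mathbf U^{[k]})^+}{\max(\zeta/2,\ \sum_kw_k)}.$$

Then $\sum_kw_k\ge\zeta/2$, so $\mathbf V$ is a convex combination. By Lemma 4, every channel with $w_k>0$ has $\ell((\mathbf U^{[k]})^+)\le\epsilon_0$. Hence $\ell(\mathbf V)\le\epsilon_0$.

By Lemma 5, $\mathbf V^+$ differs from $\mathbf Y$ in $O(n/d)$ rows. Each further application of $\mathbf U\mapsto\mathbf U^+$ multiplies this bound by $O(1/d)$, so $O(\log n/\log d)$ applications bring it below one.

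Every score is a continuous function of node averages, so all steps have the form (1). To output a probability vector, we spread any missing mass uniformly. ■

With the additional layers, the predictions on the clean and attacked graphs are identical and correct.

### C. Complexity Analysis

One channel keeps $O(K)$ numbers per node and costs $O(Knd+K^2n)$ per layer. The number of channels is $O(1/\nu)^{K^2L}$. This constant is large, but it does not depend on the graph, so the fixed-depth network runs in linear time.

If the weights may be trained after the attack, a single channel suffices. The proof shows that weights with score at most $\zeta$ exist, and that all such weights give the same guarantee.

## V. MATCHING ATTACKS

In this section, we answer three questions. Which budget defeats every classifier? Can another architecture improve Theorem 1? Are seeds needed? We no longer require $B_{ab}\le1$.

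### A. Attack Settings

A *rewiring* gives each node independently a type $z$ from a finite set. The type is drawn jointly with $(y,x)$ and determines $y$. The rewiring also specifies a symmetric kernel $W(z,z')\ge0$, and the rewired graph joins pairs independently with probability $dW(z_i,z_j)/n$. A node of type $z$ *spends* $\mathbb E_{z'}|W(z,z')-B_{yy'}|$. The *cost* is the maximum over types of this amount divided by $D_y$.

**Lemma 6.** *If $\Delta$ exceeds the cost, an adversary of budget $\Delta$ can produce the rewired graph, except with probability $o(1)$.*

*Proof:* Couple the clean and rewired graphs with one uniform variable per pair. The adversary samples the types and the rewired graph conditionally on what it sees. Given $z_i$, the number of edits at $i$ and the clean degree of $i$ are both binomial. Their means have ratio at most the cost. By Chernoff's bound and $d/\log n\to\infty$, all budgets hold with probability $1-o(1)$. Otherwise the adversary makes no edits. ■

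A *coloring* $c=c(z)$ is *equitable* if it determines $x$ and

$$\mathbb E[W(z,z')\mid c(z')=c']=\bar W(c(z),c')$$

for some function $\bar W$ and all $z,c'$. Message passing cannot see beyond such a coloring.

**Lemma 7.** *On a rewired graph with an equitable coloring, every network has expected error at least $\mathbb E[1-\max_a\Pr(y=a\mid c)]-o(1)$. If $d=n^{o(1)}$, the same holds for every classifier that labels each node from its ball of radius $\log n/(3\log d)$.*

*Proof:* We show by induction that $\max_i\|\mathbf h_i^{(l)}-F_l(c_i,\xi_i)\|\to0$ in probability, for some bounded function $F_l$. This is clear for $l=0$.

All degrees are $O(d)$ with probability $1-o(1)$, and $\psi_l$ is uniformly continuous on bounded sets. Replacing the states by the values of $F_l$ thus changes each aggregate by $o(1)$. Given $(z_i,\xi_i)$, the resulting summands are i.i.d., bounded, and nonzero with probability $O(d/n)$. By Bernstein's inequality and a union bound, every aggregate is within $o(1)$ of

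$$\mathbb E_{c',\xi'}\big[\bar W(c_i,c')\,\psi_l(F_l(c_i,\xi_i),F_l(c',\xi'))\big].$$

The node average converges to a constant, so continuity of $\phi_{l+1}$ completes the induction. A function of $(c_i,\xi_i)$ has at least the stated error.

For the second claim, the ball around $i$ has at most $n^{1/3+o(1)}$ nodes with probability $1-o(1)$. In a breadth-first exploration, each pair of these nodes closes a cycle with probability $O(d/n)$. So the ball is a tree with probability $1-o(1)$.

Condition on all colors and on $z_i$, and consider the probability that the ball equals a given tree $T$ of this size. Given the types in $T$, an outside node $u$ avoids all interior nodes $v$ of the ball with probability

$$1-\frac dn\sum_v\bar W(c_v,c_u)+O(d^2|T|^2/n^2).$$

Hence all the required non-edges together contribute a function of the colors, times $1+O(d^2|T|^2/n)=1+o(1)$. Integrating the types from the leaves upward, the edges contribute $\prod_{uv\in T}d\,\bar W(c_u,c_v)/n$. The probability therefore depends on $z_i$ only through a factor $1+o(1)$, and Bayes' rule gives the claim. ■

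To prove a gap, we also need a criterion under which an unrestricted classifier succeeds.

**Lemma 8.** *Suppose that the features take finitely many values and no classifier tolerates $\Delta$. Then there is a random triple $(y,\tau,x)$ in which $(y,x)$ and $(\tau,x)$ both follow the model, $\Pr(y\ne\tau)>0$, and*

$$\mathbb E|B_{ay}-B_{b\tau}|\le\Delta(D_a+D_b)\quad\text{whenever }\Pr(y=a,\tau=b)>0.\tag{7}$$

*Proof:* Call a labeling $\tau$, together with a graph $\mathbf A'$, an *explanation* of the input if:

- the empirical law of $(\tau_i,x_i)$ is within $\theta$ of the model;
- $\|\mathbf A'/d-(B_{\tau_i\tau_j}/n)_{ij}\|_{\rm op}\le\theta$;
- $\sum_j|\check A_{ij}-A'_{ij}|/d\le\Delta D_{\tau_i}+\theta$ for all $i$.

If $\theta\to0$ slowly enough, the truth is an explanation with probability $1-o(1)$. Consider the classifier that searches exhaustively for an explanation. Since it fails, infinitely many $n$ admit an input with two explanations $(y,\mathbf A')$ and $(\tau,\mathbf A'')$ that disagree on a fixed positive fraction of the nodes. Pass to a subsequence on which the empirical law of $(y_i,\tau_i,x_i)$ converges.

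Let $I=\{i:y_i=a,\tau_i=b\}$ and $v_j=\operatorname{sign}(B_{ay_j}-B_{b\tau_j})$. The number $\mathbf 1_I^\top(\mathbf A'-\mathbf A'')\mathbf v/(d|I|)$ is at most $\Delta(D_a+D_b)+2\theta$. It is also within $2\theta\sqrt{n/|I|}$ of $\operatorname{avg}_j|B_{ay_j}-B_{b\tau_j}|$. Taking limits gives Eq. (7). ■

### B. Attacks Against All Classifiers

**Theorem 2.** *Every overlapping model has $\Delta_{\rm opt}\le\Gamma$.*

*Proof:* Let $a,b$ attain $\Gamma$, and let $P$ be the normalized common part of $P_a$ and $P_b$. For small $u>0$, mark nodes at random so that the marked nodes of each of these two classes have mass $u$ and feature law $P$.

Keep $W=\mathbf B$ between unmarked nodes, and put $W=0$ between marked nodes. Between a marked node and an unmarked node of class $y'$, put

$$W=\frac{D_bB_{ay'}+D_aB_{by'}}{D_a+D_b}.$$

A marked node of class $y$ spends at most $\Gamma D_y+O(u)$, and an unmarked node spends $O(u)$. The class of a marked node is uniform on $\{a,b\}$, independently of everything observed. By Lemma 6, every $\Delta>\Gamma$ forces error at least $u-o(1)$ for some $u>0$. ■

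### C. Attacks Against All Message Passing Networks

Our examples are built from the two-class model with $\pi=(w,1-w)$, where $w\le1/2$, and

$$B_{ab}=1-\gamma+\gamma\,\mathbb 1[a=b]/\pi_a,\qquad 0<\gamma\le1.\tag{8}$$

It has $D_1=D_2=1$ and $\Gamma=\gamma$. For a triple as in Lemma 8, let $u=\Pr(y=1,\tau=2)=\Pr(y=2,\tau=1)\in(0,w]$. Summing over the four values of $(y,\tau)$ gives

$$\mathbb E|B_{1y}-B_{1\tau}|=\frac{2\gamma u}{w},\qquad \mathbb E|B_{1y}-B_{2\tau}|=2\gamma\Big(1-\frac u{1-w}\Big).\tag{9}$$

If $\Pr(y=\tau=1)>0$, both quantities are at most $2\Delta$. Averaging them with weights $w$ and $1-w$ then yields

$$\Delta\ge(1-w)\gamma.\tag{10}$$

**Theorem 3.** *For every $g\in(0,1)$ and $\epsilon>0$, there are seeded, overlapping models with $\Gamma=g$ and $\Delta_{\rm opt}\ge g-\epsilon$ of the following two kinds:*

*(a) a regular model with $\Delta_{\rm MP}=g/2$;*

*(b) a three-class model with $\Delta_{\rm MP}\le\sqrt{1+g}-1+\epsilon$.*

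*Proof:* In both models, the feature reveals the class with probability $\eta\in(0,1/2]$ and is blank otherwise.

*(a)* Use Eq. (8) with $\gamma=g$. Revealed labels force $\Pr(y=\tau=1)>0$. So Lemma 8 and Eq. (10) give $\Delta_{\rm opt}\ge(1-w)g$, and we take $w\le\epsilon$.

Declare each blank node *hidden* with probability $1/(2(1-\eta))$, so that half of each class is hidden. Put $W=1-g$ between hidden and non-hidden nodes, and $W=\mathbf B$ elsewhere. A node of class $a$ spends $(\pi_a/2)(g/\pi_a)=g/2$.

Give all hidden nodes one color, and color the others by $(y,x)$. A hidden node of either class has average kernel $1$ toward the hidden color and $1-g$ toward every other color. The coloring is thus equitable. By Lemmas 6 and 7, any $\Delta>g/2$ forces error at least $w/2-o(1)$ on every network. Theorem 1 gives the reverse bound.

*(b)* Let $t=\sqrt{1+g}-1$, so that $g=2t+t^2$, and let $\gamma=t(1+t)/(1-t)<1$. Take $\pi=(w/2,(1-w)/2,1/2)$ with $w\le1/4$. On classes $1$ and $2$, let $\mathbf B$ be $2(1-t)$ times the two-class matrix (8) with parameters $w,\gamma$. Set $B_{13}=4t$, $B_{23}=0$ and $B_{33}=2M$. Then

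$$D_1=1+t,\qquad D_2=1-t,\qquad D_3\ge M,\qquad \|\mathbf p_1-\mathbf p_2\|=2t(1+t)+2t=2g.$$

Choose $M\ge2$ so large that $D_3-D_a>g(D_3+D_a)$ for $a=1,2$. Then $\Gamma=g$.

Suppose that no classifier tolerates some $\Delta<g$, and apply Lemma 8. The left side of Eq. (7) is at least $|D_a-D_b|$, so $y=3$ exactly when $\tau=3$. The pair $(1,2)$ therefore has positive probability. Applying Eq. (9) conditionally on $y\ne3$ gives

$$2\Delta\ge2t(1+t)\Big(1-\frac w{1-w}\Big)+2t\ge2(1-2w)g.$$

Hence $\Delta_{\rm opt}\ge(1-2w)g$.

For the attack, hide all blank nodes of classes $1$ and $2$. Put $W=2t(1-t)$ between hidden nodes and class $3$. Put $W=B_{2b}$ between hidden nodes and revealed nodes of class $b\in\{1,2\}$. Keep $W=\mathbf B$ elsewhere. Table I bounds the spending, so the cost is at most $(1+2\eta)t$.

Table I: Spending of each node in the attack of part (b)

| Node | Spends at most |
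|---|---|
| hidden, class 1 | $t(1+t)+2\eta t(1+t)=(1+2\eta)tD_1$ |
| hidden, class 2 | $t(1-t)=tD_2$ |
| revealed, class 1 | $t(1+t)=tD_1$ |
| revealed, class 2 | $t(1+t)w/(1-w)\le tD_2$ |
| class 3 | $2t\le tD_3$ |

Color the nodes as in (a). A hidden node of either class has average kernel $2(1-t)$ toward the hidden color, and its kernel toward the other colors does not depend on its class. The coloring is equitable, so Lemmas 6 and 7 give $\Delta_{\rm MP}\le(1+2\eta)t$. It remains to take $w$ and $\eta$ small. ■

Combining the three theorems gives our main result.

**Corollary 1.** *Every seeded, overlapping model satisfies $\Delta_{\rm MP}\ge\sqrt{1+\Delta_{\rm opt}}-1$, and every regular one satisfies $\Delta_{\rm MP}\ge\Delta_{\rm opt}/2$. Among those with $\Gamma>0$,*

$$\sup\frac{\Delta_{\rm opt}}{\Delta_{\rm MP}}=1+\sqrt2,\qquad \sup_{\text{regular}}\frac{\Delta_{\rm opt}}{\Delta_{\rm MP}}=2.$$

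*Proof:* Theorems 1 and 2 give the two inequalities. They also bound the ratio by $\Gamma/(\sqrt{1+\Gamma}-1)=1+\sqrt{1+\Gamma}\le1+\sqrt2$. Theorem 3 gives the matching examples, with $g\to1$ in part (b). ■

### D. Sensitivity to the Seeds

Finally, we show that informative features cannot replace confident ones.

**Theorem 4.** *Take two equally likely classes $y=\pm1$ with $B_{yy'}=1+\Gamma yy'$, where $\Gamma\in(0,1]$. Let the only feature $x=\pm1$ equal $y$ with probability $(1+\rho)/2$, where $0<\rho<1$. Then $\Delta_{\rm MP}=\rho\Gamma$ and $\Delta_{\rm opt}\ge\Gamma/2$. For $\Delta>\rho\Gamma$, one attack that only inserts edges forces error at least $(1-\rho)/2-o(1)$ on every network, which is the error of ignoring the graph.*

*Proof:* By Chernoff's bound, $\sum_j\check A_{ij}x_j/d$ is within $\Delta+o(1)$ of $\rho\Gamma y_i$ at every node, with probability $1-o(1)$. So one layer tolerates every $\Delta<\rho\Gamma$.

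For the attack, let $v=xy$, which is independent of $x$. Use the types $(y,x)$ and the kernel

$$W=1+\Gamma yy'+\rho\Gamma(1-yx')\frac{\mathbb 1[v=v']}{\Pr(v)}.$$

It is symmetric, because $v=v'$ implies $yx'=y'x$. It dominates $\mathbf B$, so the attack only inserts edges, and its cost is $\rho\Gamma$. For every $(y,x)$,

$$\mathbb E[W\mid x']=1+\rho\Gamma yx'+\rho\Gamma(1-yx')=1+\rho\Gamma.$$

The coloring $c=x$ is thus equitable, and Lemmas 6 and 7 give the error bound.

Lastly, this model is Eq. (8) with $w=1/2$. Any triple in Lemma 8 has

$$\Pr(y=\tau=1)\ge\Pr(y=x=1)+\Pr(\tau=x=1)-\Pr(x=1)=\rho/2>0.$$

Eq. (10) gives $\Delta_{\rm opt}\ge\Gamma/2$. ■

As $\rho\to0$, the ratio $\Delta_{\rm opt}/\Delta_{\rm MP}$ diverges. By Theorem 1, feeding any positive fraction of the labels into the same network class raises $\Delta_{\rm MP}$ to at least $\Gamma/2$.

## VI. CONCLUSION

We determined how much robustness message passing can lose when every node is attacked. With seeds, the worst-case loss is exactly a factor $1+\sqrt2$, and exactly a factor $2$ in regular models. A low-pass gate with seed repair attains both bounds, and no architecture of the form (1) improves them. Without seeds, no constant factor is possible.

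Our results assume known model parameters and superlogarithmic degree, and the classifiers that witness the gaps use exhaustive search. Natural next steps are to treat constant degree and to replace the net of weights by provable gradient training of the score.
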